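# Root-$n$ treatment regret in polynomial time under a monotone index model, and the price of covariate precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment regimes are often estimated by maximizing an empirical value or concordance function, and both problems are nonconvex. We study what can be computed when the treatment contrast is an unknown nondecreasing function of a linear index. We assume a known propensity score, bounded inverse probability weighted outcomes, and $p$ covariates recorded as $b$-bit integers with an arbitrary joint distribution. We give a randomized polynomial-time procedure whose expected value regret and concordance regret are $O(p^7\log^6(n)\sqrt{b/n})$. The exponent of $n$ is minimax, and no smoothness, margin or uniqueness condition is needed. Exact value maximization pays nothing for $b$. In contrast, we show that statistical query algorithms with polynomially many queries cannot lower the exponent of $b$ in the value regret bound, even at the cost of any polynomial factor in $p$. For these algorithms, a bound that is free of $b$ and polynomial in $p$ cannot have a better exponent than $n^{-1/3}$.

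*Key words and phrases.* Bit complexity, concordance, monotone index model, optimal treatment regime, statistical query, variable selection.

## 1. Introduction

Patients differ in how much they gain from a treatment. A treatment regime uses baseline covariates to decide who is treated, and its regret is the expected outcome lost relative to the best regime. Two direct ways to estimate a linear regime are to maximize an estimated value function (Zhang et al. (2012)) or an estimated concordance function (Fan et al. (2017)). Shi, Song and Lu (2021) built information criteria on both, in a model where the contrast is an unspecified monotone function of a linear index.

With bounded weighted outcomes, exact value maximization comes within $O(\sqrt{p/n})$ of the best linear regime under every covariate distribution (Kitagawa and Tetenov (2018)). The difficulty is computation. Shi, Song and Lu (2021) use a genetic algorithm and caution that it may miss the maximizer. If only the *sign* of the contrast is linear, this difficulty is intrinsic: under subexponential hardness of learning with errors, no polynomial-time learner attains small constant regret (Diakonikolas, Kane, Manurangsi and Ren (2022)). We ask whether the monotone index model permits root-$n$ regret in polynomial time.

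The closest algorithms restrict the link or the design. The Isotron and its variants treat Lipschitz links with bounded norms (Kalai and Sastry (2009), Kakade et al. (2011)). Hu, Tian and Yang (2024) obtain root-$n$ guarantees, up to logarithms, for the matching losses of bi-Lipschitz links. Wang et al. (2025) allow general monotone links with Gaussian covariates. Blum et al. (1998) allow arbitrary $b$-bit covariates with the two-valued link of random classification noise.

The sample size required by Blum et al. (1998) grows with $b$. For halfspaces with Massart noise, Diakonikolas, Kane and Tzamos (2021) showed that such dependence can be removed. We know of no earlier result showing that it is necessary for efficient learning in an index model.

There are two technical obstacles. A monotone link can be estimated in $L_1$ only at rate $n^{-1/3}$, so bounding regret by estimation error is too crude. Also, a small harmed subgroup can hide inside a group that benefits on average.

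Our contributions are as follows. First, for $b$-bit covariates and bounded weighted outcomes, we attain value and concordance regret $O(p^7\log^6(n)\sqrt{b/n})$ in polynomial time. The main step prunes any subgroup so that its total benefit is nearly preserved and almost no harm remains. It never estimates the link.

Second, under the same conditions, we give a polynomial-time variable selection procedure. It allows nonunique optimal regimes and homogeneous effects, two cases outside the consistency theory of Shi, Song and Lu (2021).

Third, for $n^\epsilon\le b\le n^{1/3}$, we prove a value regret lower bound of $n^{-\epsilon}\sqrt{b/n}$ for statistical query algorithms, in dimension at most $n^\epsilon$. A detection bound with $b^{1/4}$ in place of $b^{1/2}$ holds for low-degree statistics. These bounds concern restricted classes of algorithms. The upper bound is informative only when $n$ is polynomially larger than $p$.

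Section 2 gives the setup, Section 3 the theorems and Section 4 the procedure. Section 5 states the technical results and Section 6 is a discussion. Proofs are in Sections 7–9.

## 2. Value and concordance regret

### 2.1. Model setup and notation

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and response $Y$. Let $Y^*(0),Y^*(1)$ be the potential outcomes, and put
$$\tau(x)=\mathrm E\{Y^*(1)-Y^*(0)\mid X=x\},\qquad \pi(x)=\Pr(A=1\mid X=x),$$
$$Z=\frac{\{A-\pi(X)\}Y}{\pi(X)\{1-\pi(X)\}}.$$
We make three assumptions.

(A1) $Y=Y^*(A)$, and $A$ is independent of $(Y^*(0),Y^*(1))$ given $X$.

(A2) $\pi$ is known, $0<\pi<1$, and $|Z|\le1$.

(A3) $X\in\mathbb Z^p$ and $\|X\|_\infty\le2^b$.

Then $\mathrm E(Z\mid X)=\tau(X)$. Fix any $\beta_0\in\mathbb R^p$ and any nondecreasing $Q:\mathbb R\to[-1,1]$, and let
$$\zeta=\mathrm E|\tau(X)-Q(X^T\beta_0)|.$$
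The monotone index model is the case $\zeta=0$. The procedure does not know $Q$, $\beta_0$ or $\zeta$.

Throughout, $n\ge3$, $1\le p<n$ and $1\le b\le n$. We write $q=p+1$, $\ell=\log n$ and $\bar X=(1,X^T)^T$. For a vector $z$ and an index set $U$, let $z(U)=\sum_{i\in U}z_i$. Positive and negative parts are written $a^+$ and $a^-$. The letter $\bar c$ denotes an absolute constant that may change between lines. Running times are polynomial in $n,p,b$ and the bit length of the $Z_i$, which are taken to be rational for this purpose.

### 2.2. Value and concordance function

The value of a regime $d$ is $V(d)=\mathrm EY^*\{d(X)\}$. Its regret is
$$\mathcal R_V(d)=\mathrm E[\tau^+(X)\{1-d(X)\}+\tau^-(X)d(X)].$$
We write $\mathcal R_V(\theta)$ when $d(x)=\mathbb I(\bar x^T\theta>0)$. The concordance function and its regret are
$$C(\beta)=\mathrm E\{\tau(X_1)-\tau(X_2)\}\mathbb I(X_1^T\beta>X_2^T\beta),$$
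$$\mathcal R_C(\beta)=\mathrm E\{\tau(X_1)-\tau(X_2)\}^+-C(\beta).$$
Exchanging the two patients shows that
$$\mathcal R_C(\beta)\le2\,\mathrm E\{\tau(X_1)-\tau(X_2)\}^+\mathbb I\{(X_1-X_2)^T\beta\le0\}.\tag{2.1}$$

## 3. Regret bounds and model selection

### 3.1. Root-$n$ regret

Let $r_n=q^7\ell^6(\sqrt{b/n}+\zeta)$.

**Theorem 3.1.** *Under (A1)–(A3), the randomized procedure of Section 4 runs in polynomial time and returns $\hat\theta$ and $\hat\beta$ with*
$$\mathrm E\,\mathcal R_V(\hat\theta)\le\bar c\,r_n,\qquad \mathrm E\,\mathcal R_C(\hat\beta)\le\bar c\,r_n.$$

**Remark 3.2.** No estimator improves on $n^{-1/2}$. This follows from the two-point method with $\tau\equiv\pm n^{-1/2}/4$ for the value. For the concordance, use $\tau(x)=\pm(2x-1)n^{-1/2}/4$ with one fair binary covariate.

**Remark 3.3.** Continuous covariates can be rounded. Suppose the model holds, the coordinates of $X$ have bounded second moments, and all unit projections of $X$ have uniformly bounded densities. Truncate at $\pm n$ and round to multiples of $n^{-2}$, so that $b=O(\log n)$ after rescaling. Since $\int\{Q(t+h)-Q(t-h)\}dt\le4h$, this contributes $O(1/n)$ to $\zeta$ and to both regrets. The resulting rules use the rounded covariates.

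### 3.2. Variable selection

Call $\mathcal M\subseteq\{1,\dots,p\}$ *sufficient* if some linear regime using only the covariates in $\mathcal M$ has zero regret. Section 4.3 defines a criterion $\widehat L_V$ and an estimator $\hat\theta_{\mathcal M}$ for each model.

Start from the full model. For $j=1,\dots,p$, delete $j$ from the current model $\mathcal M$ if $n\widehat L_V(\hat\theta_{\mathcal M\setminus\{j\}})\le\kappa_n$. Let $\widehat{\mathcal M}$ be the result.

**Theorem 3.4.** *Assume (A1)–(A3) and $\zeta=0$, and let $\kappa_n>0$. The selection runs in polynomial time. With probability at least $1-\bar c\,nr_n/\kappa_n$, no proper subset of $\widehat{\mathcal M}$ is sufficient and*
$$\mathcal R_V(\hat\theta_{\widehat{\mathcal M}})\le4\kappa_n/n.$$
*On this event, $\widehat{\mathcal M}$ is an inclusion-minimal sufficient model, provided every linear regime based on an insufficient model has regret above $4\kappa_n/n$.*

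### 3.3. The price of precision

A *statistical query algorithm* (Kearns (1998)) adaptively submits bounded functions $\psi$ of one observation. An oracle answers with any number within $\{\operatorname{Var}(\psi)/n\}^{1/2}$ of $\mathrm E\psi$. This is at least as accurate as the $\mathrm{VSTAT}(n)$ oracle of Feldman et al. (2017). We let the algorithm know the law of $X$, randomize, and compute without limit between queries.

**Theorem 3.5.** *Fix $\epsilon\in(0,1/3)$. There is $c>0$ such that the following hold for all large $n$ and all integers $b\in[n^\epsilon,n^{1/3}]$. Each part uses some $p\le n^\epsilon$ and one covariate distribution, and all its models satisfy (A1)–(A3) with $\pi\equiv1/2$ and $\zeta=0$.*

*(i) Consider any statistical query algorithm that makes at most $\exp(n^c)$ queries and returns a regime $\hat d$, linear or not. For some contrast and some valid oracle,*
$$\mathrm E\,\mathcal R_V(\hat d)\ge n^{-\epsilon}\sqrt{b/n}.$$

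*(ii) There are a contrast $\tau_0>0$ and a prior on contrasts with two properties. Under the prior, treating everyone has average regret at least $n^{-\epsilon}b^{1/4}n^{-1/2}$. Yet, uniformly over statistics $\Psi$ that are sums of functions of at most $n^c$ observations each,*
$$|\mathrm E_{\rm prior}\Psi-\mathrm E_{\tau_0}\Psi|\le o(1)\{\operatorname{Var}_{\tau_0}(\Psi)\}^{1/2}.$$

**Remark 3.6.** Take $b=\lfloor n^{1/3}\rfloor$ and $\epsilon$ small in (i). For any fixed $a$, polynomially many queries cannot guarantee regret $O\{(p\log n)^ab^\gamma n^{-1/2}\}$ with $\gamma<1/2$. Nor can they guarantee $O\{(p\log n)^an^{-\gamma}\}$ with $\gamma>1/3$. Exact value maximization has regret $O(\sqrt{p/n})$ on the same models.

## 4. Estimating procedure

### 4.1. Layers and their extremes

Set
$$B=128\sqrt q,\qquad\Gamma=q\log(nq4^b),\qquad P=\lceil q(\Gamma+4)\rceil,$$
$$n_0=32B^2qP,\qquad R=\lceil64B^2\ell\rceil.$$
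For a set $G$ of patients, let $\Sigma_G=\sum_{i\in G}\bar X_i\bar X_i^T$, with pseudoinverse $\Sigma_G^\dagger$. Call $G$ a *layer* if $|G|\ge32B^2$ and
$$\bar X_i^T\Sigma_G^\dagger\bar X_i\le B^2/|G|\quad\text{for all }i\in G.$$
To *decompose* a set is to split it into layers and a small remainder, as in Lemma 5.1.

Let $\Pi_G$ be the orthogonal projection of $\mathbb R^G$ onto the affine functions of the covariates. An affine vector $s$ orders $G$ by increasing $s_i$, with ties broken by $i$. A *cut* is a final segment of such an order, possibly empty or all of $G$.

Given $z\in[-1,1]^G$, run the Isotron iteration of Kalai and Sastry (2009):
$$s^0=0,\qquad s^{j+1}=s^j+\Pi_G(z-g^j),\tag{4.1}$$
where $g^j$ is the least squares nondecreasing fit to $z$ in the order of $s^j$. Draw $j$ uniformly from $\{0,\dots,|G|-1\}$. The *extremes* $G_-$ and $G_+$ are the first and last $\lfloor|G|/(32B^2)\rfloor$ patients in the order of $s^j$.

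### 4.2. Labeling by pruning

The input is $z\in[-1,1]^n$. Start with $S=\{1,\dots,n\}$ and repeat the following pair of steps $R$ times.

(a) *Find a subgroup.* Decompose $S$. In each layer $G$, choose the cut $U_G$ in the order of $\Pi_Gz$ that maximizes $|z(U_G)|$. For $\sigma=\pm1$, let $T_\sigma$ be the union of those $U_G$ with $\sigma z(U_G)>0$. Choose $\sigma$ to maximize $\sigma z(T_\sigma)$, and set $T=T_\sigma$.

(b) *Prune it.* Do the following $R$ times. Decompose $T$, and compute the extremes of each layer from $\sigma z$. If $\sigma z(G_-)\ge0$, give $G_+$ the label $\sigma$ and delete it from both $T$ and $S$. Otherwise delete $G_-$ from $T$ only.

Patients left in $S$ at the end receive the label $-1$.

### 4.3. From labels to linear rules

For each level $\lambda\in\{k/n:k=-n,\dots,n\}$, run the labeling on $z_i=(Z_i-\lambda)/2$. Let $H_\lambda$ be the set labeled $+1$. Add a reference patient $0$, who belongs to $H_\lambda$ exactly when $\lambda<0$. Define
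$$w_{ij}=n^{-1}\#\{\lambda:i\in H_\lambda,\ j\notin H_\lambda\},$$
$$\widehat L_V(\theta)=\frac1n\sum_{i=1}^n\{w_{i0}\mathbb I(\bar X_i^T\theta\le0)+w_{0i}\mathbb I(\bar X_i^T\theta>0)\},$$
$$\widehat L_C(\beta)=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}w_{ij}\mathbb I\{(X_i-X_j)^T\beta\le0\}.$$

Apply Lemma 5.3 to the vectors $X_i-X_j$ with weights $w_{ij}$ to obtain $\hat\beta$. Apply it to $\bar X_i$ and $-\bar X_i$, with weights $w_{i0}$ and $w_{0i}$ and keeping only the intercept and the coordinates in $\mathcal M$, to obtain $\hat\theta_{\mathcal M}$. Slightly lowering an intercept removes sample ties without changing any sample decision. Hence
$$\widehat L_C(\hat\beta)\le q\inf_\beta\widehat L_C(\beta),\qquad\widehat L_V(\hat\theta_{\mathcal M})\le(q+1)\inf_{\theta\text{ using }\mathcal M}\widehat L_V(\theta).\tag{4.2}$$
The estimator $\hat\theta$ is $\hat\theta_{\mathcal M}$ for the full model.

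## 5. Some technical results

### 5.1. Layers and harmless subgroups

The first lemma combines the exchange algorithm of Fedorov (1972) with a determinant argument of the kind used for outlier removal (Blum et al. (1998), Dunagan and Vempala (2004)). Here $b$ enters the number of layers but not their conditioning. This is what yields $\sqrt b$ in Theorem 3.1.

**Lemma 5.1.** *Under (A3), any set of patients can be partitioned into at most $P\lceil4\ell\rceil$ layers and a remainder of fewer than $n_0$ patients. The partition is computed deterministically, in polynomial time, from the covariates alone.*

**Lemma 5.2.** *Let $G$ be a layer and $z\in[-1,1]^G$. Let $\mu_i$ be a nondecreasing function of some linear index of $X_i$, and put $\nu_G=\max_U|z(U)-\mu(U)|$, where $U$ ranges over all cuts of $G$. Then*
$$\sum_{i\in G}|\mu_i|\le7B^2\{|z(U_G)|+\nu_G\},\tag{5.1}$$
*and, in expectation over the random iterate,*
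$$\mathrm E\Big[\mathbb I\{z(G_-)\ge0\}\sum_{i\in G_+}\mu_i^-\Big]\le\bar c\,q^{3/2}(\sqrt{|G|}+\nu_G).\tag{5.2}$$

Inequality (5.2) says that an *average* benefit in the bottom group certifies the near absence of *individual* harm in the top group. Its proof begins with the averaged analysis of the Isotron, as used by Hu, Tian and Yang (2024).

### 5.2. Two auxiliary inequalities

The next lemma is a known consequence of Helly's theorem (cf. Amaldi and Kann (1998)).

**Lemma 5.3.** *Given rational vectors $a_e\in\mathbb R^k$ and rational weights $w_e\ge0$, one can minimize $\sum_ew_e\mathbb I(a_e^T\theta\le0)$ within a factor $k+1$ in polynomial time.*

The last lemma follows from standard symmetrization for U-statistics (de la Peña and Giné (1999)). We write $[L]=\{1,\dots,L\}$.

**Lemma 5.4.** *Let $s_j(l)$, $j\in[m]$, $l\in[L]$, be i.i.d. Let $|h|\le1$, and suppose that integrating out any one argument of $h$ gives a function bounded by $\eta$ in absolute value. For real coefficients $(a_k)_{k\in[L]^m}$ and $t\ge2$,*
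$$\Big\|\sum_ka_kh\{s_1(k_1),\dots,s_m(k_m)\}\Big\|_{L_t}\le(2\sqrt t)^m\|a\|_2+2^m\eta\|a\|_1.$$

## 6. Discussion

### 6.1. Dimension

We have not optimized the power of $p$, and the constants are too large for direct use. Whether regret $\sqrt{pb/n}$ is attainable up to logarithms in polynomial time is left open. Our results do not cover $p\gg n$.

### 6.2. Observational studies

The proof of Theorem 3.1 uses only that $Z$ is bounded with conditional mean $\tau$. Suppose $Z$ is replaced by another pseudo-outcome bounded by one, such as a doubly robust score fitted on a separate sample. Both regrets are Lipschitz in the contrast with respect to $L_1$. The theorem therefore holds with $\zeta$ increased by $\mathrm E|\mathrm E(Z\mid X)-\tau(X)|$.

### 6.3. General algorithms

Our procedure reads the outcomes only through polynomially many linear statistics, which is the access that statistical queries idealize. That model does not capture the gain from pooling many squared sample means. Theorem 3.5(ii) covers such statistics, but it concerns detection and gives $b^{1/4}$. It is evidence, and not a proof, that all efficient algorithms must pay a power of $b$.

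## 7. Proofs of the technical results

### 7.1. Proof of Lemma 5.1

It suffices to cover a quarter of any set $S$ with $|S|\ge n_0$ by at most $P$ layers. We then repeat on the uncovered patients, at most $\lceil4\ell\rceil$ times in all.

Put $M=\lfloor|S|/P\rfloor$, so that $M\ge32B^2q\ge q(q+2)$. We choose disjoint sets $G_1,\dots,G_P$ of size $M$ in turn. Let $E_j$ be the span of the vectors $\bar X_i$ not yet used, and let $r=\dim E_j$. Start from an unused $M$-set spanning $E_j$. Exchange a member for an unused nonmember whenever this multiplies the determinant of $\Sigma_G$ on $E_j$ by more than $1+1/M$.

This determinant is the sum of the principal $r\times r$ minors of $\Sigma_G$, so it is an integer in $[1,e^\Gamma]$. The exchanges stop after at most $2M\Gamma$ steps. Call the result $G_j$, and let $\Sigma_j$ be its matrix restricted to $E_j$.

Write $h_i=\bar X_i^T\Sigma_j^{-1}\bar X_i$. Some $i\in G_j$ has $h_i\le r/M$. Exchanging it for an unused $i'$ multiplies the determinant by
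$$(1-h_i)(1+h_{i'})+(\bar X_i^T\Sigma_j^{-1}\bar X_{i'})^2\le1+1/M.$$
Therefore
$$h_{i'}\le\frac{r+1}{M-r}\le\frac{r+2}M.\tag{7.1}$$

Suppose $E_{j+1}=E_j$. Let $\delta_j=\log\det\Sigma_j-\log\det\Sigma_{j+1}$, and let $\rho_1,\dots,\rho_r$ be the eigenvalues of $\Sigma_j^{-1}\Sigma_{j+1}$. By (7.1) their sum is at most $r+2$, so
$$0\le\sum_k(\rho_k-1-\log\rho_k)\le2+\delta_j.$$
Each summand is nonnegative. If $\delta_j\le6$, then every $\rho_k\ge e^{-9}$. In that case (7.1) and $e^9(q+2)\le B^2$ show that $G_{j+1}$ is a layer.

The spaces $E_j$ form at most $q$ constant runs, and the $\delta_j$ sum to at most $\Gamma$ in each run. Thus the nonnegative numbers $2+\delta_j$ sum to at most $2P+q\Gamma$. The number of sets $G_j$ that are not layers is at most $q+(2P+q\Gamma)/8\le P/2$. The others cover at least $PM/2\ge|S|/4$ patients. ∎

### 7.2. Proof of Lemma 5.2

Write $M=|G|$, $m=|G_\pm|$ and $\gamma=|z(U_G)|$. Let $h_j$ be the quantity in brackets in (5.2) when iterate $j$ is drawn.

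The set $G_-$ is the complement of a cut, so $z(G_-)\ge0$ implies $\mu(G_-)\ge-2\nu_G$. For any real $\lambda$, we then have $m\lambda^-\le2\nu_G+\sum_{G_-}(\mu_i-\lambda)^+$. Since $\mu_i^-\le(\lambda-\mu_i)^++\lambda^-$,
$$h_j\le2\nu_G+\sum_{G_+}(\lambda-\mu_i)^++\sum_{G_-}(\mu_i-\lambda)^+.\tag{7.2}$$
Also $|\mu(G)|\le\gamma+\nu_G$. These two bounds prove the lemma when $\mu$ is constant on $G$.

Otherwise, standardize the index to have mean zero and variance one on $G$. Call it $t$, so that $\mu_i=\tilde Q(t_i)$ with $\tilde Q$ nondecreasing. By the layer condition and Cauchy–Schwarz, every standardized affine vector $a$ satisfies $|a_i|\le B$. For such $a$ and any vector $y$,
$$\langle a,y\rangle=\int_{-B}^By(\{i:a_i>c\})\,dc-By(G).\tag{7.3}$$
Let $k(c)=\#\{i:t_i>c\}$.

*Proof of (5.1).* Let $\bar\mu=\mu(G)/M$. The sum of the $k$ largest entries of $\mu-\bar\mu$ is concave in $k$, vanishes at $0$ and $M$, and has maximum $\|\mu-\bar\mu\|_1/2$. If $t_*$ is a median of $t$, then
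$$\int\min\{k(c),M-k(c)\}\,dc=\sum_i|t_i-t_*|\ge B^{-1}\sum_it_i(t_i-t_*)=M/B.$$
Applying (7.3) to $\mu-\bar\mu$ gives $\langle t,\mu\rangle\ge\|\mu-\bar\mu\|_1/(2B)$.

Among standardized affine vectors, the inner product with $z$ is maximized by the standardization of $\Pi_Gz$. If $\Pi_Gz$ is constant, all these inner products vanish. So (7.3) gives $\langle t,z\rangle\le3B\gamma$, and also $|\langle t,z-\mu\rangle|\le3B\nu_G$. Hence $\|\mu-\bar\mu\|_1\le6B^2(\gamma+\nu_G)$. Adding $|\mu(G)|$ proves (5.1).

*Proof of (5.2).* The fit $g^j$ is the projection of $z$ onto a convex cone containing $s^j$. Therefore $\langle s^j,z-g^j\rangle\le0$ and $\|z-g^j\|_2^2\le M$. By (4.1), $\|s^M\|_2\le M$, and so
$$\frac1M\sum_{j<M}\langle t,z-g^j\rangle=\frac{\langle t,s^M\rangle}M\le\sqrt M.\tag{7.4}$$

Fix $j$ and put $D(c)=\sum_{t_i>c}(z_i-g_i^j)$. On each of its level sets, $g^j$ equals the average of $z$. In particular, (7.3) gives $\int_{-B}^BD(c)\,dc=\langle t,z-g^j\rangle$.

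For fixed $c$, define $a\in[0,1]^G$ with total mass $k(c)$ by filling the level sets of $g^j$ from the top, spreading the mass evenly over the last one used. Then
$$\sum_{t_i>c}g_i^j\le\langle a,g^j\rangle=\langle a,z\rangle,$$
and $a$ is a convex combination of the indicators of two cuts. With $\lambda=\tilde Q(c)$, it follows that
$$\begin{aligned}D(c)+2\nu_G&\ge\sum_i\{\mathbb I(t_i>c)-a_i\}(\mu_i-\lambda)\\&=\sum_i\{a_i(\lambda-\mu_i)^++(1-a_i)(\mu_i-\lambda)^+\}\ge0.\end{aligned}\tag{7.5}$$

Suppose $2m\le k(c)\le M-2m$. The vector $a$ is nondecreasing in the order of $s^j$. If $a_i<m/M$ for some $i\in G_+$, its total mass would be below $2m$. Thus $a_i\ge m/M$ on $G_+$, and likewise $1-a_i\ge m/M$ on $G_-$. By (7.2) and (7.5),
$$h_j\le2\nu_G+(M/m)\{D(c)+2\nu_G\}.\tag{7.6}$$

This holds for all $c$ strictly between the order statistics $t_{(2m)}$ and $t_{(M-2m+1)}$. Let $\Delta$ be their distance. The variance of $t$ is at most its mean squared distance from their midpoint, so
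$$1\le\Delta^2/4+(4m/M)(2B)^2\le\Delta^2/4+1/2.$$
Hence $\Delta>1$. Integrate (7.6) over a subinterval of length one, and use (7.5) on the rest of $[-B,B]$. This gives
$$h_j\le2\nu_G+(M/m)\{\langle t,z-g^j\rangle+4B\nu_G\}.$$
Average over $j$, and apply (7.4) and $M/m\le64B^2$. ∎

### 7.3. Proof of Lemma 5.3

Keep residual weights, initially $w_e$. Suppose the inequalities $a_e^T\theta>0$ with positive residual weight are jointly infeasible. By separation and Carathéodory's theorem, linear programming finds at most $k+1$ of these vectors whose convex hull contains zero. Subtract their smallest residual weight from each of them, and repeat.

Each step exhausts a weight, so the process stops after polynomially many steps. Return a solution of the remaining inequalities.

Every $\theta$ violates an inequality in each chosen set, so the step sizes sum to at most the optimum. The returned vector violates only exhausted inequalities. Their total weight is at most $k+1$ times that sum. ∎

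### 7.4. Proof of Lemma 5.4

Let $\mathrm E_j$ integrate out argument $j$, and put $h^\circ=\prod_j(1-\mathrm E_j)h$. Then $|h-h^\circ|\le2^m\eta$, which accounts for the second term.

Take an independent copy of the array. Let $D_k$ be the alternating sum of the $2^m$ values of $h$ obtained by replacing subsets of its arguments by their copies. Then $|D_k|\le2^m$. Given the original array, $D_k$ has mean $h^\circ\{s_1(k_1),\dots,s_m(k_m)\}$. By Jensen's inequality, it suffices to bound $\sum_ka_kD_k$.

Swapping $s_j(l)$ with its copy changes the sign of exactly those $D_k$ with $k_j=l$. The sum therefore has the law of $\sum_ka_kD_k\prod_j\varepsilon_j(k_j)$, with independent random signs $\varepsilon_j(l)$. Bonami's inequality states that a degree-$m$ polynomial in independent signs has $L_t$ norm at most $(t-1)^{m/2}$ times its $L_2$ norm. Applying it conditionally on both arrays gives the first term. ∎

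## 8. Proofs of Theorems 3.1 and 3.4

The procedure performs polynomially many exchanges, isotonic fits, projections and linear programs on rational numbers of polynomial size. This gives the running time. Write $Q_i=Q(X_i^T\beta_0)$ and $Q_0=0$.

### 8.1. Error of the labeling

Say that $i$ is *wrong at $\lambda$* if $i\in H_\lambda$ and $Q_i\le\lambda$, or if $i\notin H_\lambda$ and $Q_i\ge\lambda$. Put
$$e_\lambda=\sum_{i=1}^n|Q_i-\lambda|\,\mathbb I(i\text{ is wrong at }\lambda).$$
We show that, conditionally on the covariates,
$$\mathrm Ee_\lambda\le\bar c\,q^6\ell^5\Big\{\sqrt{bn}+\sum_i|\tau(X_i)-Q_i|\Big\}.\tag{8.1}$$

Fix $\lambda$, and let $z_i=(Z_i-\lambda)/2$ and $\mu_i=(Q_i-\lambda)/2$. Lemma 5.2 applies to $(z,\mu)$ and, with the index reversed, to $(-z,-\mu)$.

*Adaptivity.* Let $\mathcal S$ be the family of all sets that the labeling could decompose, over all outcomes and random choices. Every cut is a halfspace subset of the points $(X_i,i)\in\mathbb R^{p+1}$. By Sauer's lemma, a layer has at most $(n+1)^{p+2}$ cuts.

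There are $R(R+1)\le\bar cq^2\ell^2$ decompositions, each with at most $\bar cq^2b\ell^2$ layers. After each one, the next state is determined by one cut and a bounded number of bits per layer. Hence $\log|\mathcal S|\le\bar cq^5b\ell^5$.

Define $\nu=\max_{S\in\mathcal S}\sum_G\nu_G$, where the sum runs over the layers of $S$. This is a maximum of at most $\exp(\bar cq^5b\ell^5)$ inner products $\langle v,z-\mu\rangle$, with vectors $v\in\{0,\pm1\}^n$ determined by the covariates. Hoeffding's maximal inequality gives
$$\mathrm E\nu\le\bar c\,(q\ell)^{5/2}\sqrt{bn}+\sum_i|\tau(X_i)-Q_i|.\tag{8.2}$$

*Labeled patients.* In every decomposition, $\sum_G\sqrt{|G|}\le\bar cq\ell\sqrt{bn}$. Apply (5.2) in each of the $R^2$ pruning rounds, conditionally on the data and the past. Given the data, the expected sum of $|\mu_i|$ over patients labeled wrongly in step (b) is at most
$$\bar cR^2q^{3/2}(q\ell\sqrt{bn}+\nu).\tag{8.3}$$

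*Unlabeled patients.* Let $W=\sum_{i\in S}|\mu_i|$ before one execution of (a). By (5.1), the subgroup chosen satisfies
$$\sigma z(T)\ge\frac12\sum_G|z(U_G)|\ge\frac{W-n_0}{14B^2}-\frac\nu2.$$

Each pruning round deletes at least a fraction $1/(64B^2)$ of every layer. After $R$ rounds, at most $n_0+1$ patients remain in $T$. Every discarded bottom group has a negative sum of $\sigma z$. So the set $T'$ labeled during this execution of (b) satisfies $\sigma z(T')\ge\sigma z(T_\sigma)-n_0-1$.

The set $T'$ is a disjoint union of cuts from $R$ decompositions, so $|z(T')-\mu(T')|\le R\nu$. The next value of $W$ is therefore at most
$$W-\sigma\mu(T')\le\Big(1-\frac1{14B^2}\Big)W+\bar c(n_0+R\nu).$$
Initially $W\le n$. After $R$ executions,
$$W\le1+\bar cB^2(n_0+R\nu).\tag{8.4}$$

The quantity $e_\lambda/2$ is at most the final $W$ plus the error bounded in (8.3). Finally, $n_0\le\bar cq^4b\ell$ and $b\le\sqrt{bn}$. Combining (8.2)–(8.4) proves (8.1).

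### 8.2. Error of the weights

For $y\in[-1,1]$ and $0\le i,j\le n$, define
$$\xi_i(y)=n^{-1}\#\{\lambda:i\text{ is wrong at }\lambda,\ |Q_i-\lambda|\ge|y-\lambda|/2\},$$
$$\eta_{ij}=n^{-1}+\xi_i(Q_j)+\xi_j(Q_i).$$
We claim that
$$w_{ij}\le3(Q_i-Q_j)^++\eta_{ij},\qquad(Q_i-Q_j)^+\le3(w_{ij}+\eta_{ij}).\tag{8.5}$$

Let $\Delta=Q_i-Q_j$, and consider a level counted by $w_{ij}$. If $\Delta\le0$, it is counted by $\xi_i(Q_j)$ when $\lambda\ge(Q_i+Q_j)/2$, and by $\xi_j(Q_i)$ otherwise. If $\Delta>0$, it is counted by one of them unless $\lambda\in(Q_j-\Delta,Q_i+\Delta)$. This proves the first inequality.

For the second, suppose $\Delta>0$. The middle third of $[Q_j,Q_i]$ contains at least $n\Delta/3-1$ levels. Each is counted by $w_{ij}$, $\xi_i(Q_j)$ or $\xi_j(Q_i)$.

Next, $\xi_0\le1/n$, and
$$\sum_{i=1}^n\xi_i(y)\le2+\frac1n\sum_{\lambda:|\lambda-y|\ge1/n}\frac{2e_\lambda}{|\lambda-y|}.$$
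Take $y=0$ or $y=Q_j$, apply (8.1) given the covariates, and sum the harmonic series. Let $\bar\eta_V$ be the average of the $\eta_{i0}$, and $\bar\eta_C$ the average of the $\eta_{ij}$ over $1\le i\ne j\le n$. We obtain
$$\mathrm E\bar\eta_V+\mathrm E\bar\eta_C\le\bar c\,r_n/q.\tag{8.6}$$

### 8.3. Completion of the proofs

A bounded function multiplied by halfspace indicators in $\mathbb R^p$ has expected uniform empirical deviation at most $\bar c\sqrt{q/n}$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). The same holds for order-two U-statistics. This follows by writing them as averages of means over disjoint pairs (Clémençon, Lugosi and Vayatis (2008)).

Apply (8.5) to the pairs $(i,0)$ and $(0,i)$, and pass from sample means to expectations. Replacing $Q(X^T\beta_0)$ by $\tau(X)$ costs at most $\zeta$. By (8.6), there is a random variable $\eta\ge0$ with $\mathrm E\eta\le\bar cr_n/q$ such that, for all $\theta$,
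$$\widehat L_V(\theta)\le3\mathcal R_V(\theta)+\eta,\qquad\mathcal R_V(\theta)\le3\widehat L_V(\theta)+\eta.\tag{8.7}$$
On the finite support of $X$, the regime $\mathbb I\{Q(x^T\beta_0)>0\}$ is linear and has regret at most $\zeta$. By (4.2),
$$\mathcal R_V(\hat\theta)\le3(q+1)(3\zeta+\eta)+\eta,$$
which proves the value bound.

For the concordance, $(X_i-X_j)^T\beta_0\le0$ implies $Q_i\le Q_j$. Hence (8.5) gives $\widehat L_C(\beta_0)\le\bar\eta_C$. By (4.2) and (8.5), the sample average of $(Q_i-Q_j)^+\mathbb I\{(X_i-X_j)^T\hat\beta\le0\}$ is at most $3(q+1)\bar\eta_C$. Passing to the population and to $\tau$ costs at most $\bar c\sqrt{q/n}+2\zeta$ in expectation. Now (2.1) and (8.6) complete the proof of Theorem 3.1.

For Theorem 3.4, work on the event $(q+1)\eta\le\kappa_n/n$. Markov's inequality gives the stated probability. By (4.2) and (8.7), every sufficient model passes the threshold, including the full model. The current model therefore always passes it, and (8.7) gives the regret bound.

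Suppose a subset of $\widehat{\mathcal M}$ omitting some $j\in\widehat{\mathcal M}$ were sufficient. The model tested at step $j$ would contain that subset, so $j$ would have been deleted. This contradiction proves minimality. The last assertion follows from the regret bound. ∎

## 9. Proof of Theorem 3.5

Notation in this section is local. Constants $C_1,c_1>0$ depend only on $\epsilon$ and may change between lines, and $n$ is large.

We divide the population into about $b$ strata and give each its own order of magnitude of the index. The link can then be adjusted separately in each stratum to conceal a harmed subgroup. Polynomial feature maps were used for hardness by Diakonikolas and Kane (2022), and halfspaces of small probability by Diakonikolas et al. (2023).

### 9.1. The models

Set
$$r=\lceil8/\epsilon\rceil,\quad W=2r,\quad D=2W^r,\quad m=rD,\quad H=\lceil n^{1/r}\rceil,$$
$$L=\lfloor(b/\log^2n)^{1/m}\rfloor,\quad K=L^m,\quad M=\lceil Hn^{1/2}K^{-\gamma}\rceil,$$
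with $\gamma=1/2$ for (i) and $\gamma=1/4$ for (ii). Then $K\sim b/\log^2n$ and $HK\le M\le2H\sqrt n$. Put $t=\lfloor n^{1/\{2r(m+W)\}}\rfloor$, so that
$$\Theta:=(2\sqrt t)^{m+W}\le C_1H^{1/4}.$$

A patient is a uniformly distributed pair $(k,u)\in[L]^m\times[H]^W$, where $k$ is the stratum. Number the strata by $\iota(k)\in[K]$.

The unknown parameter consists of two arrays of independent variables:

- $s_j(l)$, for $j\in[m]$ and $l\in[L]$, is a sum of $r$ independent uniform variables on $\{-H,\dots,H\}$;
- $s'_j(l)$, for $j\in[W]$ and $l\in[H]$, is uniform on $\{0,\dots,M-1\}$.

Let $I(k)=\sum_js_j(k_j)$ and $I'(u)=\sum_js'_j(u_j)$.

On $J=\{0,\dots,W^r-1\}$, let $\chi(i)\in\{0,\dots,W-1\}$ be the sum of the base-$W$ digits of $i$, modulo $W$. The classes $J_a=\{i\in J:\chi(i)=a\}$ form Prouhet's partition (Wright (1959)). Extend $\chi$ to a polynomial of degree below $W^r$. Define
$$F(k,u)=\prod_{i\in J}\{I(k)-i\}^2+[I'(u)-M\chi\{I(k)\}]^2-\tfrac12,$$
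$$\mathcal N=\{(k,u):I(k)\in J,\ I'(u)=M\chi\{I(k)\}\}.$$
Then $F=-1/2$ on $\mathcal N$. Elsewhere $1/2\le F\le\Lambda/4$, for a deterministic integer $\Lambda\le n^{C_1}$.

Let $e(k)\in\{0,1\}^{mL}$ and $e'(u)\in\{0,1\}^{WH}$ list the dummy variables of all coordinates of $k$ and $u$. The covariate vector is
$$X=\Lambda^{\iota(k)}\,e(k)^{\otimes D}\otimes e'(u)^{\otimes2}.$$
It determines $(k,u)$, and its law does not depend on the arrays. Its dimension is $(mL)^D(WH)^2\le n^\epsilon$. Since $K\log_2\Lambda\le b$, (A3) holds.

Both $1$ and $I(k)$ are linear in $e(k)$, and both $1$ and $I'(u)$ are linear in $e'(u)$. Hence there is $\beta_0$ with $X^T\beta_0=\Lambda^{\iota(k)}F(k,u)$.

Let $\alpha(k)=\Pr_u\{(k,u)\in\mathcal N\}$, and define
$$\tau_0=\frac{K+\iota(k)}{8K},\qquad\tau=\tau_0+\Delta,\qquad\Delta=-2\tau_0\{\mathbb I_{\mathcal N}-\alpha(k)\}.$$

We have $\alpha(k)\le\bar\alpha:=\Pr_u\{M\text{ divides }I'(u)\}$. The kernel $\mathbb I(M\text{ divides }\sum_jx_j)-1/M$ satisfies Lemma 5.4 with $\eta=0$, and $H^{-W/2}\le1/n$. Thus $\|\bar\alpha-1/M\|_{L_t}\le\Theta/n$. By Markov's inequality, the event $\mathcal E=\{\bar\alpha\le2/M\}$ has probability at least $1-e^{-t}$.

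On $\mathcal E$ we have $\alpha(k)\le1/(6K)$. Consecutive values of $\tau_0$ have ratio at least $1+1/(2K)$. These facts give the following ordering.

- Off $\mathcal N$, the index lies in $[\Lambda^\iota/2,\Lambda^{\iota+1}/4]$. These intervals are disjoint and increase with $\iota$. The contrast $\tau_0\{1+2\alpha(k)\}$ is positive and nondecreasing in $\iota$.
- On $\mathcal N$, the index is $-\Lambda^\iota/2$. The contrast $-\tau_0\{1-2\alpha(k)\}$ is negative and nonincreasing in $\iota$.

So on $\mathcal E$, $\tau$ is a nondecreasing function of $X^T\beta_0$, and $1/12\le|\tau|\le1/2$. Taking $F\equiv1$ shows that $\tau_0$ is also a monotone index contrast.

Given a contrast, let $Z\in\{\pm1\}$ have it as conditional mean. Set $Y^*(1)=Z/2$ and $Y^*(0)=-Z/2$, and let $A$ be an independent fair coin. Then (A1) and (A2) hold, and the weighted outcome equals $Z$.

### 9.2. Correlation with a fixed function

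For $\phi(k,u)$, write $\|\phi\|^2=\mathrm E_{k,u}\phi^2$ and $\|\phi\|_*^2=\mathrm E_k(\mathrm E_u|\phi|)^2$, so that $\|\phi\|_*\le\|\phi\|$. We claim that
$$\|\mathrm E_{k,u}(\phi\Delta)\|_{L_t}\le C_1\Theta\Big(\frac{\|\phi\|_*}{M\sqrt K}+\frac{\|\phi\|}n\Big),\tag{9.1}$$
where the $L_t$ norm is over the two arrays.

Put $\varphi=-2\tau_0(\phi-\mathrm E_u\phi)$. Neither norm of $\varphi$ exceeds the corresponding norm of $\phi$, and
$$\mathrm E_{k,u}(\phi\Delta)=\frac1K\sum_k\sum_{a=0}^{W-1}\mathbb I\{I(k)\in J_a\}v_{ka},\qquad v_{ka}=\mathrm E_u[\varphi(k,u)\mathbb I\{I'(u)=aM\}].$$
Lemma 5.4 with $\eta=1/M$ gives
$$\|v_{ka}\|_{L_t}\le(2\sqrt t)^W(\mathrm E_u\varphi^2)^{1/2}/n+2^W\mathrm E_u|\varphi|/M.\tag{9.2}$$
The events $\{I'=aM\}$ partition the event that $M$ divides $I'$, and $\mathrm E_u\varphi=0$. The case $\eta=0$ therefore gives
$$\Big\|\sum_av_{ka}\Big\|_{L_t}\le(2\sqrt t)^W(\mathrm E_u\varphi^2)^{1/2}/n.\tag{9.3}$$

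Write $\mathbb I_{J_a}=W^{-1}\mathbb I_J+f_a$. By (9.3), the first term contributes at most $\Theta\|\phi\|/n$ to (9.1).

For the second term, let $\omega$ range over the $W$th roots of unity other than one. Then
$$\sum_if_a(i)x^i=\frac1W\sum_\omega\omega^{-a}\prod_{h=0}^{r-1}\sum_{j=0}^{W-1}\omega^jx^{jW^h}.$$
Each of the $r$ factors vanishes at $x=1$, so this polynomial is divisible by $(1-x)^r$. The generating function of $s_j(l)$ is
$$\Big\{\frac{x^{-H}-x^{H+1}}{(2H+1)(1-x)}\Big\}^r.$$
All coefficients of the product of these two functions are at most $C_1H^{-r}\le C_1/n$ in absolute value. As $s_j(l)$ is symmetric, the kernel $f_a(\sum_jx_j)$ satisfies Lemma 5.4 with $\eta=C_1/n$.

Apply that lemma conditionally on $s'$, using $\sum_k|v_{ka}|\le\sqrt K(\sum_kv_{ka}^2)^{1/2}$. Then apply Minkowski's inequality in $L_{t/2}$. We get
$$\Big\|\frac1K\sum_kf_a\{I(k)\}v_{ka}\Big\|_{L_t}\le\frac{C_1(2\sqrt t)^m}K\Big(\sum_k\|v_{ka}\|_{L_t}^2\Big)^{1/2}.$$
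Substituting (9.2) and summing over $a$ proves (9.1).

### 9.3. Regret of a fixed regime

The variable $I(k)$ is a sum of $mr$ uniform variables. With probability at least $c_1$, all but the last have absolute value at most $H/(2mr)$. The last then completes the sum to any specified $i\in J$ with probability $1/(2H+1)$. Also $\sum_a\Pr\{I'(u)=aM\}=1/M$. Consequently, for each patient,
$$c_1/(HM)\le\Pr\{(k,u)\in\mathcal N\}\le1/2.$$

Any regime independent of the arrays thus disagrees with $1-\mathbb I_{\mathcal N}$ with probability at least $c_1/(HM)$. On $\mathcal E$, each disagreement costs at least $1/12$. Restrict to any subevent of $\mathcal E$ with probability at least $1-2e^{-t/2}$. The expected regret contributed by this subevent is at least
$$\frac1{12}\Big(\frac{c_1}{HM}-2e^{-t/2}\Big)\ge n^{-\epsilon}b^\gamma n^{-1/2}.\tag{9.4}$$

### 9.4. Proof of (i)

Averaging a query over the independent coin $A$ preserves its mean and cannot increase its variance. We may therefore write it as $\psi=\psi_0(X)+Z\phi(X)$. Its means under $\tau$ and $\tau_0$ differ by $\mathrm E(\phi\Delta)$. On $\mathcal E$, its variance under $\tau$ is at least $\|\phi\|^2/4$.

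Here $M\sqrt K\ge H\sqrt n$, so the bound in (9.1) is $o(\|\phi\|/\sqrt n)$. By Markov's inequality, $|\mathrm E(\phi\Delta)|$ exceeds $\|\phi\|/(2\sqrt n)$ with probability at most $e^{-t}$.

Let the oracle return the mean under $\tau_0$ whenever that answer is valid, and the true mean otherwise. Consider the run in which every answer is the mean under $\tau_0$. Its queries and output are independent of the arrays.

If there are at most $e^{t/2}$ queries, then with probability at least $1-2e^{-t/2}$, the event $\mathcal E$ occurs and the actual run coincides with this one. Now (9.4) bounds the regret from below on average over the arrays, so some arrays in $\mathcal E$ attain the bound. Choose $c$ with $n^c\le t/2$.

### 9.5. Proof of (ii)

Take as prior the law of the arrays conditioned on $\mathcal E$. The regret assertion follows from (9.4). For the other assertion, we use the standard low-degree calculation (cf. Brennan et al. (2021)).

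The likelihood ratio of one observation relative to $\tau_0$ is $1+\Delta(Z-\tau_0)/(1-\tau_0^2)$. For two independent prior draws, put
$$\kappa=\mathrm E_{k,u}\{\Delta\tilde\Delta/(1-\tau_0^2)\}.$$
Expand the likelihood ratio of the sample. Terms involving more than $t$ observations are orthogonal to $\Psi$, so Cauchy–Schwarz gives
$$|\mathrm E_{\rm prior}\Psi-\mathrm E_{\tau_0}\Psi|^2\le\operatorname{Var}_{\tau_0}(\Psi)\sum_{j=1}^t\binom nj\mathrm E\kappa^j\le\operatorname{Var}_{\tau_0}(\Psi)\sum_{j=1}^t(n\|\kappa\|_{L_t})^j.$$

Given $\tilde\Delta$, the function $\phi=\tilde\Delta/(1-\tau_0^2)$ has $\|\phi\|_*\le C_1/M$ and $\|\phi\|\le C_1/\sqrt M$. Conditioning on $\mathcal E$ at most doubles the $L_t$ norm in (9.1). Since $M^2\sqrt K\ge H^2n$ and $M\ge H$,
$$n\|\kappa\|_{L_t}\le C_1\Theta(H^{-2}+H^{-1/2})\to0.$$
This completes the proof. ∎
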